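# Online Matrix Logistic Regression: The Price of Learning Eigenvectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing the class label in multiclass logistic regression by a unit vector in $\mathbb C^K$, and the softmax by the matrix softmax, gives a model with $dK^2$ parameters instead of $dK$. Without features, Koolen et al. (2011) showed that the extra parameters, which describe eigenvectors, can be learned for free. We determine their cost in the presence of features. For $d\ge10$ features of length at most one, predictors of norm at most $B\geq 1$, and a horizon $T$ exceeding a fixed polynomial in $d,K,B$, the minimax regret is
$$\Theta\big(dK\min\{K,B\}\log T\big).$$
For $B\le K$ this rate is attained by a deterministic polynomial-time algorithm that extends FOLKLORE (Agarwal et al., 2022) from $K$ labels to a continuum of labels with no loss in its regret bound. The linear dependence on $B$, which is avoidable for class labels, is therefore necessary for matrix labels, even with unlimited computation. We give an application to online PCA with features, and show that the same factor $\min\{K,B\}$ governs learning from i.i.d. data.

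## 1. Introduction

In online multiclass logistic regression, a learner sees a feature vector, predicts a distribution over $K$ classes, and pays the log-loss of the true class. Let the features lie in the unit ball of $\mathbb R^d$, and compare the learner with linear predictors of norm at most $B$ over $T$ rounds. Bayesian aggregation has regret $O(dK\log(BT))$ (Kakade and Ng, 2005; Foster et al., 2018), but requires expensive sampling; see Di Gennaro et al. (2026) for recent progress. Faster methods use quadratic surrogate losses (Jézéquel et al., 2020, 2021). Among them is FOLKLORE (Agarwal et al., 2022), with regret $O(dK(B+\log K)\log T)$.

The design of FOLKLORE rests on the finiteness of the label set. Its instantaneous regret is a quadratic function of the label. On the $K$ vertices of a simplex every function is affine, so a linear correction to the prediction cancels the dependence on the label. What remains of the guarantee when the label may be *any* unit vector, rather than one of $K$ coordinate vectors?

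The natural model identifies a unit vector $y$ with the matrix $Y=yy^\dagger$. The logits form a Hermitian matrix $Z$, the prediction is $\rho=e^Z/\operatorname{Tr}e^Z$, and the loss is $-\operatorname{Tr}(Y\log\rho)$. Diagonal matrices recover the multiclass problem. The same loss is used to train quantum Boltzmann machines (Kieferová and Wiebe, 2017; Kappen, 2020).

The closest earlier work is that of Koolen et al. (2011), who studied this loss without features. They proved that the matrix Laplace and Krichevsky–Trofimov predictors have the same $O(K\log T)$ worst-case regret as the classical ones, an instance of the "free matrix lunch" of Warmuth (2007). With features we know of no earlier analysis, and general-purpose logarithmic bounds (Hazan et al., 2007; Jézéquel et al., 2021) scale with the number of parameters, $dK^2$. The loss $-\log\operatorname{Tr}(Y\rho)$ of online state learning (Zimmert et al., 2022) behaves differently: its regret is nearly quadratic in $K$ even without features (Li and Tseng, 2026).

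| | Class labels ($dK$ parameters) | Matrix labels ($dK^2$ parameters) |
|---|---|---|
| Quadratic surrogates | $dK(B+\log K)\log T$ (FOLKLORE) | $dKB\log T$ (Theorem 2) |
| Aggregation | $dK\log(BT)$ (Foster et al., 2018) | $dK^2\log(BT)$ (Proposition 5) |
| Lower bound | | $dK\min\{K,B\}\log T$ (Theorem 4) |

*Table 1: Regret up to constants, for $B\geq1$. The lower bound assumes $d\ge10$ and $T\ge\mathrm{poly}(d,K)$.*

We show that the guarantee of FOLKLORE survives the passage to matrices, while that of aggregation does not. Our algorithm has regret $O(dKB\log T)$ against a class of dimension $dK^2$, and no algorithm does better when $1\le B\le K$. Thus eigenvectors are free, up to constants, at bounded norm. Their price then grows linearly with $B$ until every parameter is paid for.

The upper bound has two main ingredients. First, the loss admits a surrogate whose curvature is a matrix variance, which dominates the Hessian. Second, this variance is a rank-one perturbation of an operator with $K$ identical blocks. The instantaneous regret splits accordingly. One part is charged to the determinant of a single $dK\times dK$ block, and the other to a *ratio* of two large determinants. Neither large determinant enters the bound by itself.

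The lower bound exploits a noncommutative effect. An off-diagonal logit that joins two tied top eigenvalues has curvature of order one. If one of them lies $g$ below the top, the curvature is of order $1/g$. Features allow each eigenvector to be tied with about $B$ different partners, in different rounds, before these secondary contributions dominate.

## 2. Problem setting and notation

For complex matrices let $\langle U,V\rangle=\operatorname{Tr}(U^\dagger V)$ and $\operatorname{Herm}(V)=(V+V^\dagger)/2$. We write $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms, and $\|\cdot\|$ for the Euclidean norm. A *density matrix* is a positive semidefinite $K\times K$ matrix of trace one, where $K\ge2$. For a Hermitian $Z$ and a density matrix $Y$, set
$$F(Z)=\log\operatorname{Tr}e^Z,\qquad \sigma(Z)=\frac{e^Z}{\operatorname{Tr}e^Z},\qquad \ell(Z,Y)=-\operatorname{Tr}(Y\log\sigma(Z))=F(Z)-\langle Y,Z\rangle .$$

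A predictor $W\in\mathbb C^{dK\times K}$ is a stack of $K\times K$ matrices $W_1,\dots,W_d$, and $W(x)=\sum_jx_jW_j$. The comparator class is
$$\mathcal W=\{W:\ \text{all }W_j\text{ are Hermitian, and }\|W(x)\|_{\rm op}\le B\|x\|\text{ for all }x\in\mathbb R^d\}.$$
Its diagonal members form exactly the class of Agarwal et al. (2022). Every $W\in\mathcal W$ satisfies $\|W\|_F^2\le dKB^2$.

**Online matrix logistic regression.** In round $t$ the learner receives $x_t\in\mathbb R^d$ with $\|x_t\|\le R$, outputs a Hermitian $Z_t$, and is then given the entries of a density matrix $Y_t$. Its regret is
$$\mathrm{Regret}=\sum_{t=1}^T\ell(Z_t,Y_t)-\min_{W\in\mathcal W}\sum_{t=1}^T\ell(W(x_t),Y_t).$$

**Operators on matrices.** Let $X_t=x_t\otimes I_K$. The map $\Phi_tW=X_t^\dagger W=W(x_t)$ has adjoint $\Phi_t^\dagger V=X_tV$ and norm at most $R$. For a density matrix $\rho$, define the *variance operator* on $\mathbb C^{K\times K}$ by $H_\rho V=\rho V-\operatorname{Tr}(\rho V)\rho$. Then
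$$\|V\|_{H_\rho}^2:=\langle V,H_\rho V\rangle=\operatorname{Tr}(V^\dagger\rho V)-|\operatorname{Tr}(\rho V)|^2=\min_{c\in\mathbb C}\operatorname{Tr}\big((V-cI)^\dagger\rho\,(V-cI)\big),\tag{2.1}$$
so $0\preceq H_\rho\preceq\mathrm{Id}$.

For an operator $J$ on $\mathbb C^{K\times K}$, define the partial trace $\operatorname{pt}(J)=\sum_{k,l}J(E_{kl})E_{lk}$, where the $E_{kl}$ are the matrix units. Left multiplication by $Q$ has partial trace $KQ$. The rank-one operator $V\langle V,\cdot\rangle$ has partial trace $VV^\dagger$. Traces and determinants of operators are taken over $\mathbb C$.

## 3. Main result

Set $\gamma=1/(2+4BR)$. Given a prediction $Z_t$, write $\rho_t=\sigma(Z_t)$ and $H_t=H_{\rho_t}$. Let $C_t$ be obtained from $\log\rho_t$ by replacing each eigenvalue with its minimum with $2BR-\log K$. Our surrogate, defined on all of $\mathbb C^{dK\times K}$, is
$$f_t(W)=\operatorname{Re}\langle\rho_t-Y_t,\Phi_tW-Z_t\rangle+\gamma\|\Phi_tW-C_t\|_{H_t}^2 .$$

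**Lemma 1.** *For every Hermitian $Z_t$ and every $W\in\mathcal W$, we have $f_t(W)\le\ell(W(x_t),Y_t)-\ell(Z_t,Y_t)$.*

This is a matrix counterpart of the surrogate bounds of Jézéquel et al. (2020) and Agarwal et al. (2022). Centering at $C_t$ avoids the $\log K$ term of the latter. The proof is in Appendix B.

> **Algorithm 1: Matrix FOLKLORE**
>
> Set $\lambda=\gamma R^2$, $A_0=\lambda\,\mathrm{Id}$ (an operator on $\mathbb C^{dK\times K}$), $S_0=\lambda I_{dK}$ and $b_0=0$. For $t=1,\dots,T$:
>
> 1. Receive $x_t$ and compute
> $$G_t=\Phi_tA_{t-1}^{-1}\Phi_t^\dagger,\qquad Q_t=X_t^\dagger S_{t-1}^{-1}X_t,\qquad M_t=\operatorname{pt}(G_t)-(K-1)Q_t .$$
> 2. Output a Hermitian $Z_t$ with $\|\Delta_t(Z_t)\|_F\le1/(2T)$, where
> $$\Delta_t(Z)=\operatorname{Herm}\big(\Phi_tA_{t-1}^{-1}b_{t-1}+\tfrac14M_t-\tfrac12G_t\sigma(Z)\big)-Z .$$
> 3. Receive $Y_t$ and update
> $$A_t=A_{t-1}+\gamma\Phi_t^\dagger H_t\Phi_t,\qquad S_t=S_{t-1}+\gamma X_t\rho_tX_t^\dagger,\qquad b_t=b_{t-1}+\Phi_t^\dagger\big(\tfrac12(Y_t-\rho_t)+\gamma H_tC_t\big).$$

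The equation $\Delta_t(Z)=0$ has the same form as the equation for the logits of FOLKLORE. The matrix $M_t$ takes the place of its linear correction.

**Theorem 2.** *On every sequence, Algorithm 1 satisfies*
$$\mathrm{Regret}\le(2+4BR)\,dK\log\Big(1+\frac T{dK}\Big)+\frac{dKBR}4+1 .$$

**Theorem 3.** *Step 2 is always feasible. A round of Algorithm 1 takes $O\big(d^2K^6+K^4\gamma^{-1}\log(T/\gamma)\big)$ arithmetic operations, counting a $K\times K$ eigendecomposition as $O(K^3)$.*

Theorem 3 is proved in Appendix D. The next theorem shows that the factor $BR$ cannot be removed.

**Theorem 4.** *There is a universal $c>0$ with the following property. If $d\ge10$ and $BR\ge1$, then for every $T$ and every randomized learner there is a fixed sequence, with real rank-one labels, on which*
$$\mathbb E[\mathrm{Regret}]\ge c\,dK\min\{K,BR\}\log\Big(1+\frac T{d^2K^8}\Big).$$

For $BR>K$, a matching upper bound follows from the usual analysis of aggregation and Lieb's concavity theorem (Appendix B).

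**Proposition 5.** *There is a learner with $\mathrm{Regret}\le dK^2\big(1+\log(1+4BRT/(dK^2))\big)$ on every sequence.*

Together, Theorems 2 and 4 and Proposition 5 give the minimax rate.

**Corollary 6.** *For $d\ge10$, $BR\ge1$ and $T\ge\max\{d^4K^{16},BR\}$, the minimax regret is $\Theta(dK\min\{K,BR\}\log T)$, with universal constants.*

### 3.1 Analysis

The three lemmas of this subsection are proved in Appendix B. The first reduces the regret to instantaneous terms, as in Jézéquel et al. (2020).

**Lemma 7.** *Algorithm 1 satisfies $\mathrm{Regret}\le\lambda dKB^2+\sum_t\delta_t$, where*
$$\delta_t=\operatorname{Re}\langle Y_t-\rho_t,\ \Phi_tA_{t-1}^{-1}b_{t-1}-Z_t\rangle+\tfrac14\langle Y_t-\rho_t,G_t(Y_t-\rho_t)\rangle .$$

The function $Y\mapsto\langle Y,G_tY\rangle$ is generally not affine on rank-one labels, so we look for an affine upper bound. The direct analogue of FOLKLORE's choice is $\langle\operatorname{pt}(G_t),Y\rangle$. That bound is valid, but it leads to $\log\det A_T$ and hence to a factor $dK^2$.

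To do better, let $\hat S_t$ denote left multiplication by $S_t$ on $\mathbb C^{dK\times K}$. By the definition of $H_t$,
$$\hat S_t-\hat S_{t-1}=(A_t-A_{t-1})+\gamma\,X_t\rho_t\langle X_t\rho_t,\cdot\rangle .\tag{3.1}$$
Hence $A_t\preceq\hat S_t$, and
$$J_t:=\Phi_t(A_{t-1}^{-1}-\hat S_{t-1}^{-1})\Phi_t^\dagger\succeq0,\qquad G_tV=Q_tV+J_tV,\qquad M_t=Q_t+\operatorname{pt}(J_t).\tag{3.2}$$
Thus $M_t$ counts $Q_t$ once, whereas $\operatorname{pt}(G_t)$ counts it $K$ times. Once is enough.

**Lemma 8.** *For all density matrices $Y$ and $\rho$,*
$$\langle Y-\rho,G_t(Y-\rho)\rangle\le\operatorname{Re}\langle Y-\rho,M_t-2G_t\rho\rangle+\operatorname{Tr}\big(Q_t(\rho-\rho^2)\big)+\operatorname{Tr}(J_tH_\rho).$$

The last term still involves the large operator $A_{t-1}$. Its sum, however, is controlled by the small matrices alone. The proof tracks $\log\det\hat S_t-\log\det A_t$.

**Lemma 9.** $\ \sum_{t=1}^T\operatorname{Tr}(J_tH_t)\le2\sum_{t=1}^T\operatorname{Tr}(Q_t\rho_t^2)$.

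**Proof of Theorem 2.** Since $Y_t-\rho_t$ is Hermitian, Lemma 8 gives
$$\delta_t\le\langle Y_t-\rho_t,\Delta_t(Z_t)\rangle+\tfrac14\operatorname{Tr}\big(Q_t(\rho_t-\rho_t^2)\big)+\tfrac14\operatorname{Tr}(J_tH_t).$$
The first term is at most $1/T$, because $\|Y_t-\rho_t\|_F\le\sqrt2$. By Lemma 9 and $\rho_t^2\preceq\rho_t$,
$$\sum_t\delta_t\le1+\tfrac14\sum_t\operatorname{Tr}\big(Q_t(\rho_t+\rho_t^2)\big)\le1+\tfrac12\sum_t\operatorname{Tr}(Q_t\rho_t).$$
Now $\gamma\operatorname{Tr}(Q_t\rho_t)=\operatorname{Tr}\big(S_{t-1}^{-1}(S_t-S_{t-1})\big)$, and $0\preceq S_t-S_{t-1}\preceq\lambda I\preceq S_{t-1}$. Using $z\le2\log(1+z)$ on $[0,1]$, and then $\operatorname{Tr}(S_T/\lambda)\le dK+T$, we get
$$\tfrac12\sum_t\operatorname{Tr}(Q_t\rho_t)\le\frac1\gamma\log\det(S_T/\lambda)\le\frac{dK}\gamma\log\Big(1+\frac T{dK}\Big).$$
Finally $\lambda B^2=\gamma B^2R^2\le BR/4$, and Lemma 7 finishes the proof. ∎

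### 3.2 Lower bound

Assume $d\ge10$ and $BR\ge1$. Let $q$ be the largest integer with $q^3\le\max\{1,\min\{K/2,BR/23\}\}$, and put
$$m=q^3,\qquad r=\lfloor K/(2m)\rfloor,\qquad n=d-9,\qquad N=m^2n,\qquad D=rN.$$
We have $m\ge\min\{K,BR\}/184$, $m\le K/2$, $r\ge K/(4m)$ and $n\ge d/10$. Therefore
$$D\ge\frac{dK\min\{K,BR\}}{7360},\qquad t_0:=D^2m^4\le d^2K^8-1.\tag{3.3}$$

Let $\Gamma=\{0,\dots,q-1\}^3$ and $g(a,u)=q\|a-u\|^2$. Name $2mr$ of the coordinate vectors of $\mathbb R^K$ as $e_{a,i}$ and $e'_{a,i}$, for $a\in\Gamma$ and $i\in[r]$. Call the others *spare*.

A *query* is a triple $s=(u,v,j)\in\Gamma\times\Gamma\times[n]$, so there are $N$ queries. With $\mathbf 1_j$ the $j$th coordinate vector of $\mathbb R^n$, its feature vector is
$$x_s=\frac R4\Big(\frac uq,\ \frac vq,\ \frac{\|u\|^2}{3q^2},\ \frac{\|v\|^2}{3q^2},\ 1,\ \mathbf 1_j\Big)\in\mathbb R^d,\qquad\|x_s\|\le R .$$
Let $Z_s^0$ be diagonal, with entry $-g(a,u)$ at $e_{a,i}$, entry $-g(b,v)$ at $e'_{b,i}$, and entry $1-m$ at spare vectors. The query thus ties $e_{u,i}$ with $e'_{v,i}$ at the top of the spectrum. For $\theta\in\mathbb R^D$, indexed by $\Gamma\times\Gamma\times[r]\times[n]$, set
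$$Z_s^\theta=Z_s^0+V_j(\theta),\qquad V_j(\theta)=\sum_{a,b,i}\theta_{abij}\big(e_{a,i}{e'_{b,i}}^{\!\top}+e'_{b,i}e_{a,i}^\top\big).$$
Finally, let $\varepsilon=1/(20m^2)$, $\Theta=\{\theta:\|\theta\|\le\varepsilon\}$ and $\mu=1200/D$. The next lemma, proved in Appendix C, says that this family has constant gradient noise but average curvature only $O(1/D)$.

**Lemma 10.**

*(a) For each $\theta\in\Theta$ there is $W^\theta\in\mathcal W$ with $W^\theta(x_s)=Z_s^\theta$ for all $s$.*

*(b) There are positive semidefinite quadratic forms $h_s$, with $\frac1N\sum_sh_s(\xi)\le\mu\|\xi\|^2$, such that for all $\theta,\theta'\in\Theta$ and all labels $Y$,*
$$\ell(Z_s^{\theta'},Y)\le\ell(Z_s^\theta,Y)+\langle\nabla_\theta\ell(Z_s^\theta,Y),\theta'-\theta\rangle+\tfrac12h_s(\theta'-\theta).$$

*(c) For each $s$ and $\theta\in\Theta$ there is a distribution $P_{s,\theta}$ on real rank-one labels with mean $\sigma(Z_s^\theta)$. Under it, $\nabla=\nabla_\theta\ell(Z_s^\theta,Y)$ satisfies $\mathbb E\nabla=0$, $\|\nabla\|\le2$ and $\mathbb E\|\nabla\|^2\ge1/20$.*

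Our adversary runs a learner of its own and draws labels for which that learner is optimal, in the spirit of Abernethy et al. (2009).

**Proof of Theorem 4.** Let $s_1,s_2,\dots$ cycle through the queries in a fixed order. Starting from $\theta_1=0$, present $x_{s_t}$, draw $Y_t\sim P_{s_t,\theta_t}$, let $\nabla_t$ be the corresponding gradient, and set
$$\theta_{t+1}=\theta_t-\eta_t\chi_t\nabla_t,\qquad\eta_t=\frac1{\mu(t+t_0)},\qquad\chi_t=\mathbb I\{\|\theta_t\|\le\varepsilon/2\}.$$
This process does not depend on the learner. Each step has length at most $2/(\mu t_0)\le\varepsilon/2$, so $\theta_t\in\Theta$ throughout. The $\nabla_t$ are martingale differences, so $\mathbb E\|\theta_t\|^2\le4/(\mu^2t_0)$. Markov's inequality gives
$$\Pr(\chi_t=0)\le\frac{16}{\mu^2t_0\varepsilon^2}\le\frac12 .$$

Given the past, $Y_t$ has mean $\sigma(Z_{s_t}^{\theta_t})$. By (A.2) in Appendix A, no prediction has smaller conditional expected loss than $Z_{s_t}^{\theta_t}$. Comparing with $W^{\theta_{T+1}}$ and using Lemma 10(b),
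$$\mathbb E[\mathrm{Regret}]\ge\sum_{t=1}^T\mathbb E\Big[\langle\nabla_t,\theta_t-\theta_{T+1}\rangle-\tfrac12h_{s_t}(\theta_t-\theta_{T+1})\Big].$$
Substitute $\theta_t-\theta_{T+1}=\sum_{k=t}^T\eta_k\chi_k\nabla_k$. The forms $h_{s_t}$ are deterministic, so all cross terms have mean zero. The right side therefore equals
$$\sum_{k=1}^T\mathbb E\Big[\chi_k\Big(\eta_k\|\nabla_k\|^2-\frac{\eta_k^2}2\sum_{t\le k}h_{s_t}(\nabla_k)\Big)\Big].$$
Completing the last cycle gives $\sum_{t\le k}h_{s_t}(\xi)\le\mu(k+N)\|\xi\|^2\le\|\xi\|^2/\eta_k$, since $N\le t_0$. By Lemma 10(c),
$$\mathbb E[\mathrm{Regret}]\ge\frac12\sum_k\eta_k\,\mathbb E\big[\chi_k\|\nabla_k\|^2\big]\ge\frac1{80}\sum_k\eta_k\ge\frac D{96000}\log\Big(1+\frac T{t_0+1}\Big).$$
Apply (3.3) and fix a realization of the labels that attains at least the average. ∎

## 4. Applications

### 4.1 Online PCA with Features

In rank-one online PCA (Warmuth and Kuzmin, 2008), the learner picks a unit vector $w_t$, receives a unit vector $y_t$, and pays $1-|w_t^\dagger y_t|^2$. Suppose it first sees $x_t$. Run Algorithm 1 with $Y_t=y_ty_t^\dagger$, and draw $w_t$ from an eigenbasis of $\rho_t$, using the eigenvalues as probabilities.

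**Corollary 11.** *Let $R=1$ and $T\geq2$. Suppose that some Hermitian predictor $W$ of norm at most one makes every $y_t$ the top eigenvector of $W(x_t)$, with spectral gap at least $g_0>0$. With $B=\log(KT)/g_0$,*
$$\mathbb E\sum_{t=1}^T\big(1-|w_t^\dagger y_t|^2\big)=O\Big(\frac{dK\log(KT)\log T}{g_0}\Big).$$

**Proof.** Since $I-\rho_t\preceq-\log\rho_t$, the expected loss in round $t$ is at most $\ell(Z_t,Y_t)$. The predictor $BW\in\mathcal W$ has loss at most $\log(1+Ke^{-Bg_0})\le1/T$ per round. Apply Theorem 2, noting that $g_0\le2$. ∎

### 4.2 Online-to-Batch Conversion

Given $T$ i.i.d. examples, stop an online learner at a uniformly random round and use its prediction rule for that round. The expected excess risk over $\mathcal W$ is at most the regret bound divided by $T$ (Cesa-Bianchi et al., 2004). For $BR\ge1$, Theorem 2 and Proposition 5 therefore give excess risk
$$O\Big(\frac{dK\min\{K,BR\}\log(2BRT)}T\Big).$$
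This is optimal up to the logarithm, as the next theorem shows. Its proof is in Appendix C.

**Theorem 12.** *Let $d\ge10$, $BR\ge1$ and $T\ge d^2K^8$. For every learning rule, proper or not, there is a distribution on which its expected excess risk from $T$ examples is at least $c\,dK\min\{K,BR\}/T$, where $c>0$ is universal.*

## 5. Conclusion and Future work

In logistic regression, learning eigenvectors multiplies the $dK\log T$ regret by $\Theta(\min\{K,BR\})$. For $1\le BR\le K$, a quadratic-surrogate method is minimax optimal.

Several questions remain. Our lower bound spends nine features on arranging ties, so it does not cover $d\le9$, and we have not optimized its constants or its requirement on $T$. Algorithm 1 also stores the large operator $A_t$, although its regret depends only on $S_t$. It would be interesting to obtain the same regret with the $O(d^2K^3)$ update cost of FOLKLORE.

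## References

- J. Abernethy, A. Agarwal, P. Bartlett, A. Rakhlin. A stochastic view of optimal regret through minimax duality. *COLT*, 2009.
- N. Agarwal, S. Kale, J. Zimmert. Efficient methods for online multiclass logistic regression. *ALT*, 2022. arXiv:2110.03020.
- N. Cesa-Bianchi, A. Conconi, C. Gentile. On the generalization ability of on-line learning algorithms. *IEEE Trans. Inf. Theory*, 2004.
- F. Di Gennaro, S. Chakraborty, N. Zhivotovskiy. Efficient logistic regression with mixture of sigmoids. arXiv:2604.02920, 2026.
- D. Foster, S. Kale, H. Luo, M. Mohri, K. Sridharan. Logistic regression: the importance of being improper. *COLT*, 2018.
- E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- L. Hughston, R. Jozsa, W. Wootters. A complete classification of quantum ensembles having a given density matrix. *Phys. Lett. A*, 1993.
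- R. Jézéquel, P. Gaillard, A. Rudi. Efficient improper learning for online logistic regression. *COLT*, 2020.
- R. Jézéquel, P. Gaillard, A. Rudi. Mixability made efficient: fast online multiclass logistic regression. arXiv:2110.03960, 2021.
- S. Kakade, A. Ng. Online bounds for Bayesian algorithms. *NIPS 17*, 2005.
- H. Kappen. Learning quantum models from quantum or classical data. *J. Phys. A*, 2020.
- M. Kieferová, N. Wiebe. Tomography and generative training with quantum Boltzmann machines. *Phys. Rev. A*, 2017.
- W. Koolen, W. Kotłowski, M. Warmuth. Learning eigenvectors for free. *NIPS*, 2011.
- Y.-H. Li, W.-F. Tseng. Regret lower bound for online learning of quantum states with logarithmic loss, with applications to quantum state tomography and confidence sequences for matrix means. arXiv:2610.21273, 2026.
- E. Lieb. Convex trace functions and the Wigner–Yanase–Dyson conjecture. *Adv. Math.*, 1973.
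- M. Nussbaum, A. Szkoła. The Chernoff lower bound for symmetric quantum hypothesis testing. *Ann. Statist.*, 2009.
- M. Warmuth. When is there a free matrix lunch? *COLT*, 2007.
- M. Warmuth, D. Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *JMLR*, 2008.
- J. Zimmert, N. Agarwal, S. Kale. Pushing the efficiency-regret Pareto frontier for online learning of portfolios and quantum states. *COLT*, 2022.

## Appendix A. Preliminaries

On Hermitian matrices, $F$ is convex, $\nabla F=\sigma$, and Duhamel's formula gives
$$\nabla^2F(Z)[V,V]=\frac{\int_0^1\operatorname{Tr}\big(e^{\tau Z}Ve^{(1-\tau)Z}V\big)\,d\tau}{\operatorname{Tr}e^Z}-\langle\sigma(Z),V\rangle^2\le\|V\|_F^2.\tag{A.1}$$
By Weyl's inequality, $|F(U)-F(Z)|\le\|U-Z\|_{\rm op}$. Hence $\ell(\cdot,Y)$ is 2-Lipschitz in operator norm.

The relative entropy $\mathrm{KL}(\rho\|\omega)=\operatorname{Tr}\rho(\log\rho-\log\omega)$ of two density matrices is nonnegative (Klein's inequality). Direct substitution shows
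$$\ell(U,Y)-\ell(Z,Y)=\langle\sigma(Z)-Y,U-Z\rangle+\mathrm{KL}\big(\sigma(Z)\|\sigma(U)\big).\tag{A.2}$$

We also use the theorem of Lieb (1973): *for each Hermitian $L$, the map $\rho\mapsto\operatorname{Tr}\exp(L+\log\rho)$ is concave on positive definite matrices.*

## Appendix B. Omitted proofs

**Proof of Lemma 1.** Drop the index $t$, and put $U=W(x)$ and $\omega=\sigma(U)$. By (A.2), it suffices to prove $\mathrm{KL}(\rho\|\omega)\ge\gamma\|U-C\|_{H_\rho}^2$.

Let $\varphi(z)=e^{-z}-1+z$. For $z\le0$ we have $\varphi(z)\ge z^2/2$. For $z\ge0$, the function
$$(2+z)\varphi(z)-z^2=(2+z)e^{-z}-2+z$$
vanishes at zero and has derivative $1-(1+z)e^{-z}\ge0$. Hence $\varphi(z)\ge\gamma z^2$ for all $z\le4BR$.

We pass to scalars as in Nussbaum and Szkoła (2009). Let $(p_i,u_i)$ and $(\omega_j,v_j)$ be orthonormal eigensystems of $\rho$ and $\omega$. The matrix $\pi_{ij}=|u_i^\dagger v_j|^2$ is doubly stochastic, so $\sum_{ij}\pi_{ij}(\omega_j-p_i)=0$. With $z_{ij}=\log(p_i/\omega_j)$, this gives
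$$\mathrm{KL}(\rho\|\omega)=\sum_{ij}\pi_{ij}p_iz_{ij}=\sum_{ij}\pi_{ij}p_i\varphi(z_{ij}).$$
Put $z'_{ij}=\min\{\log p_i,\,2BR-\log K\}-\log\omega_j$. Since $|\log(K\omega_j)|\le2BR$, we have $z'_{ij}\le4BR$, and either $z'_{ij}=z_{ij}$ or $0\le z'_{ij}\le z_{ij}$. As $\varphi$ increases on $[0,\infty)$, both cases give $\varphi(z_{ij})\ge\gamma(z'_{ij})^2$. Since $C$ has the eigenvectors $u_i$,
$$\mathrm{KL}(\rho\|\omega)\ge\gamma\sum_{ij}\pi_{ij}p_i(z'_{ij})^2=\gamma\operatorname{Tr}\big(\rho\,(\log\omega-C)^2\big).$$
Finally $\log\omega=U-F(U)I$, so by (2.1) the trace is at least $\|U-C\|_{H_\rho}^2$. ∎

**Proof of Lemma 7.** Let $L_t(W)=\lambda\|W\|_F^2+\sum_{k\le t}f_k(W)$, and let $L_t^*$ be its minimum over $\mathbb C^{dK\times K}$. Lemma 1 gives $\mathrm{Regret}\le\lambda dKB^2-L_T^*$, and $L_0^*=0$.

Expanding the surrogates, $L_t(W)=\langle W,A_tW\rangle-2\operatorname{Re}\langle b_t,W\rangle+\text{const}$. Write $W=A_{t-1}^{-1}b_{t-1}+U$ and discard the nonnegative quadratic term of $f_t$. This gives
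$$L_t(W)\ge L_{t-1}^*+\langle U,A_{t-1}U\rangle+\operatorname{Re}\langle\Phi_t^\dagger(\rho_t-Y_t),U\rangle+\operatorname{Re}\langle\rho_t-Y_t,\Phi_tA_{t-1}^{-1}b_{t-1}-Z_t\rangle .$$
The minimum of the right side over $U$ is $L_{t-1}^*-\delta_t$. Sum over $t$. ∎

**Proof of Lemma 8.** Drop the index $t$. Since $J\succeq0$, we can write $J=\sum_aV_a\langle V_a,\cdot\rangle$. Then $M=Q+\sum_aV_aV_a^\dagger$ by (3.2). For any density matrix $Y$, (2.1) gives
$$\begin{aligned}\langle Y,M\rangle-\langle Y,GY\rangle&=\operatorname{Tr}\big(Q(Y-Y^2)\big)+\sum_a\big(\operatorname{Tr}(V_a^\dagger YV_a)-|\operatorname{Tr}(YV_a)|^2\big)\\&=\operatorname{Tr}\big(Q(Y-Y^2)\big)+\operatorname{Tr}(JH_Y)\ \ge0.\end{aligned}\tag{B.1}$$
Therefore
$$\begin{aligned}\langle Y-\rho,G(Y-\rho)\rangle&=\langle Y,GY\rangle-2\operatorname{Re}\langle Y-\rho,G\rho\rangle-\langle\rho,G\rho\rangle\\&\le\operatorname{Re}\langle Y-\rho,M-2G\rho\rangle+\langle\rho,M\rangle-\langle\rho,G\rho\rangle .\end{aligned}$$
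Apply the identity in (B.1) with $\rho$ in place of $Y$. ∎

**Proof of Lemma 9.** Let $\Psi_t=\log\det\hat S_t-\log\det A_t$. Then $\Psi_0=0$, and $\Psi_T\ge0$ because $A_T\preceq\hat S_T$.

Fix $t$ and put $E=\gamma\Phi_t^\dagger H_t\Phi_t$, so that $0\preceq E\preceq\lambda\,\mathrm{Id}$. Define
$$P=E^{1/2}A_{t-1}^{-1}E^{1/2},\qquad P'=E^{1/2}\hat S_{t-1}^{-1}E^{1/2}.$$
Then $0\preceq P'\preceq P\preceq\mathrm{Id}$ and $\operatorname{Tr}(P-P')=\gamma\operatorname{Tr}(J_tH_t)$. We have $\log\det A_t-\log\det A_{t-1}=\log\det(\mathrm{Id}+P)$. By (3.1) and the determinant formula for a rank-one update,
$$\begin{aligned}\log\det\hat S_t-\log\det\hat S_{t-1}&=\log\det(\mathrm{Id}+P')+\log\big(1+\gamma\langle X_t\rho_t,(\hat S_{t-1}+E)^{-1}X_t\rho_t\rangle\big)\\&\le\log\det(\mathrm{Id}+P')+\gamma\operatorname{Tr}(Q_t\rho_t^2).\end{aligned}$$
Concavity of $\log\det$ and $(\mathrm{Id}+P)^{-1}\succeq\frac12\mathrm{Id}$ give
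$$\log\det(\mathrm{Id}+P')-\log\det(\mathrm{Id}+P)\le-\operatorname{Tr}\big((\mathrm{Id}+P)^{-1}(P-P')\big)\le-\tfrac12\operatorname{Tr}(P-P').$$
Thus $\Psi_t-\Psi_{t-1}\le\gamma\operatorname{Tr}(Q_t\rho_t^2)-\frac\gamma2\operatorname{Tr}(J_tH_t)$. Sum over $t$. ∎

**Proof of Proposition 5.** Let $\rho$ be a random density matrix with eigenvalues bounded away from zero, and let $\bar\rho$ be its mean. For a density matrix $Y\succ0$, put $L=\log Y-\log\bar\rho$. The inequality $\mathrm{KL}(Y\|\sigma(L+\log\rho))\ge0$ reads
$$\exp\operatorname{Tr}\big(Y(\log\rho-\log\bar\rho)\big)\le\operatorname{Tr}\exp(L+\log\rho).$$
By Lieb's theorem, the right side has expectation at most $\operatorname{Tr}Y=1$. Hence
$$\mathbb E\,e^{\operatorname{Tr}(Y\log\rho)}\le e^{\operatorname{Tr}(Y\log\bar\rho)},\tag{B.2}$$
and this extends to singular $Y$ by continuity.

The rest is the volume argument of Hazan et al. (2007) and Foster et al. (2018). The set $\mathcal W$ is a convex body of real dimension $p=dK^2$. Predict $Z_t=\log\mathbb E\,\sigma(W(x_t))$, where $W$ has density proportional to $\exp(-\sum_{k<t}\ell(W(x_k),Y_k))$ on $\mathcal W$. Telescoping (B.2) gives
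$$\sum_t\ell(Z_t,Y_t)\le-\log\mathbb E_{W\sim\mathrm{unif}(\mathcal W)}\exp\Big(-\sum_t\ell(W(x_t),Y_t)\Big).$$
For the best predictor $W^*$, the set $(1-\alpha)W^*+\alpha\mathcal W$ has relative volume $\alpha^p$. Its members lose at most $4\alpha BR$ more than $W^*$ per round. So the regret is at most $p\log(1/\alpha)+4\alpha BRT$. Take $\alpha=p/(p+4BRT)$. ∎

## Appendix C. Properties of the hard instance

**Proof of Lemma 10.** *(a)* We have
$$-g(a,u)=(2q^2a)^\top\frac uq-3q^3\,\frac{\|u\|^2}{3q^2}-q\|a\|^2,$$
and these coefficients have total squared norm at most $(12+9+9)m^2$. So each diagonal entry of $Z_s^0$, including the spare ones, is a linear function of $x_s$ of norm at most $4\sqrt{30}\,m/R\le22m/R$. This defines a diagonal predictor $W^0$. When $q=1$, all $Z_s^0$ vanish and we take $W^0=0$ instead.

Let $W^\theta(x)=W^0(x)+\frac4R\sum_jx_{9+j}V_j(\theta)$. The added predictor has norm at most $4\sqrt2\,\varepsilon/R\le1/R$. The total norm is thus at most $1/R\le B$ if $q=1$, and at most $23m/R\le B$ otherwise.

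*Estimates used in (b) and (c).* There are $24k^2+2\le26k^2$ points of $\mathbb Z^3$ at sup-distance $k\ge1$ from a given point. Hence
$$\sum_{u\in\Gamma\setminus\{a\}}\frac1{g(a,u)}\le\frac1q\sum_{k=1}^{q-1}26\le26 .$$
Let $\vartheta_a(\tau)=\sum_{u\in\Gamma}e^{-\tau g(a,u)}$. Using $e^{-z}\le1/(ez)$ gives $\vartheta_a(1)\le11$ and $\vartheta_a(1/2)\le21$. Termwise integration gives $\int_0^{1/2}\vartheta_a\le27$. Since $\vartheta_a$ is nonincreasing, splitting at $\tau=1/2$ yields
$$\int_0^1\vartheta_a(\tau)\vartheta_b(1-\tau)\,d\tau\le2\cdot21\cdot27=1134.\tag{C.1}$$
The spare vectors contribute at most $(2m-1)e^{1-m}\le1$ to $\Lambda_s:=\operatorname{Tr}e^{Z_s^0}$, as $m=1$ or $m\ge8$. So $2r\le\Lambda_s\le23r$.

For $\theta\in\Theta$, the norm $\|V_j(\theta)\|_{\rm op}$ equals the operator norm of its off-diagonal block, and so is at most $\varepsilon$. Also $Z_s^0\preceq0$. Duhamel's formula and Weyl's inequality give, for $\tau\in[0,1]$,
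$$\|e^{\tau Z_s^\theta}-e^{\tau Z_s^0}\|_{\rm op}\le e^{\tau\varepsilon}-1,\qquad2re^{-\varepsilon}\le\operatorname{Tr}e^{Z_s^\theta}\le23re^\varepsilon.\tag{C.2}$$

*(b)* Apply (A.1) with $V=V_j(\xi)$, for which $\|V\|_F^2=2\sum_{a,b,i}\xi_{abij}^2$. By (C.2), replacing $Z_s^\theta$ with $Z_s^0$ changes the integrand by at most
$$\big((e^{\tau\varepsilon}-1)e^{(1-\tau)\varepsilon}+e^{(1-\tau)\varepsilon}-1\big)\|V\|_F^2=(e^\varepsilon-1)\|V\|_F^2 .$$
So throughout $\Theta$, the second derivative of $\theta\mapsto\ell(Z_s^\theta,Y)$ in direction $\xi$ is at most
$$h_s(\xi):=\frac{e^\varepsilon}r\sum_{a,b,i}\xi_{abij}^2\Big(\int_0^1e^{-\tau g(a,u)-(1-\tau)g(b,v)}\,d\tau+e^\varepsilon-1\Big).$$
Taylor's theorem gives the stated inequality. Summing over $s=(u,v,j)$ and using (C.1),
$$\sum_sh_s(\xi)\le\frac{e^\varepsilon}r\big(1134+m^2(e^\varepsilon-1)\big)\|\xi\|^2\le\frac{1200}r\|\xi\|^2=N\mu\|\xi\|^2 .$$

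*(c)* Let $\rho=\sigma(Z_s^\theta)$. Let $\mathcal B_s$ be the orthonormal basis consisting of the vectors $z_i^\pm=(e_{u,i}\pm e'_{v,i})/\sqrt2$, for $i\in[r]$, and the other $K-2r$ coordinate vectors. We use a standard decomposition of $\rho$ (Hughston et al., 1993): draw $z\in\mathcal B_s$ with probability $z^\top\rho z$, and set
$$Y=yy^\top,\qquad y=\rho^{1/2}z/\|\rho^{1/2}z\|.$$
Then $\mathbb EY=\rho$. The gradient has coordinates $\nabla_{abij}=2e_{a,i}^\top(\rho-Y)e'_{b,i}$ for the index $j$ of the query, and is zero elsewhere. Hence $\mathbb E\nabla=0$ and $\|\nabla\|^2\le2\|\rho-Y\|_F^2\le4$.

For $z=z_i^\pm$ we have $e^{Z_s^0/2}z=z$, so (C.2) gives $\|e^{Z_s^\theta/2}z-z\|\le0.026$. Each such $z$ therefore has probability at least $0.974^2/(23re^\varepsilon)\ge1/(26r)$, and its label satisfies $\|y-z\|\le0.052$. It follows that $2e_{u,i}^\top Ye'_{v,i}$ is within $0.104$ of $\pm1$.

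The values of $\nabla_{uvij}$ at $z_i^+$ and $z_i^-$ thus differ by at least $1.79$, so their squares sum to at least $3/2$. Summing over $i$ gives $\mathbb E\|\nabla\|^2\ge3/52\ge1/20$. ∎

**Proof of Theorem 12.** We use a hypercube of distributions, as in Assouad's method. Let
$$c_1=3\cdot10^{-6},\qquad c_2=c_1/16,\qquad\beta^2=c_2D/T.$$
By (3.3), $\beta\le1/2$ and $\beta\sqrt D\le1/m^2$.

Draw $\nu\in\{\pm1\}^D$ uniformly. Given $\nu$, an example consists of a uniform query $s=(u,v,j)$ and a label $zz^\top$ with $z\in\mathcal B_s$. The vector $z_i^\pm$ has probability $(1\pm\beta\nu_{uvij})/\Lambda_s$, and every other $z$ has probability $z^\top\sigma(Z_s^0)z$. The risk $\mathcal L_0$ of $W^0$ does not depend on $\nu$. It equals the average over $s$ of the von Neumann entropy of $\sigma(Z_s^0)$.

*The comparator.* At $\theta=0$, the gradient of the risk has coordinate $-2\beta\nu_{uvij}/(N\Lambda_s)$ at $(u,v,i,j)$. Take $\theta=\alpha\beta\nu$ with $\alpha=1/13800$, which lies in $\Theta$. By Lemma 10(b) and $\Lambda_s\le23r$, the risk of $W^\theta$ is at most
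$$\mathcal L_0-\tfrac2{23}\alpha\beta^2+600\alpha^2\beta^2\le\mathcal L_0-c_1\beta^2.$$

*The learner.* Let $\bar\nu$ be the posterior mean of $\nu$. Given the sample and a fresh query $s$, the mean label is diagonal in $\mathcal B_s$. Its eigenvalues are the probabilities above, with $\bar\nu$ in place of $\nu$. By Klein's inequality, every prediction has conditional expected loss at least the entropy of this matrix. Now use $\Lambda_s\ge2r$ and
$$(1+w)\log(1+w)+(1-w)\log(1-w)\le2w^2.$$
It follows that the learner's expected risk is at least $\mathcal L_0-\beta^2\,\mathbb E\|\bar\nu\|^2/D$.

For a coordinate $k=(u,v,i,j)$, let $n_k^\pm$ count the examples with query $(u,v,j)$ and label vector $z_i^\pm$. The likelihood is proportional to $\prod_k(1+\beta\nu_k)^{n_k^+}(1-\beta\nu_k)^{n_k^-}$. Hence
$$|\bar\nu_k|=\big|\tanh\big((n_k^+-n_k^-)\operatorname{artanh}\beta\big)\big|\le2\beta\,|n_k^+-n_k^-|.$$
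Given $\nu$, the difference $n_k^+-n_k^-$ is a sum of $T$ independent terms. Each has second moment at most $1/D$ and mean of absolute value at most $\beta/D$. Thus
$$\mathbb E\bar\nu_k^2\le4\beta^2\Big(\frac TD+\frac{\beta^2T^2}{D^2}\Big)=4(c_2+c_2^2)\le\frac{c_1}2 .$$
The excess risk, averaged over $\nu$, is therefore at least $c_1\beta^2/2=c_1c_2D/(2T)$. Fix a worst $\nu$ and apply (3.3). ∎

## Appendix D. Efficient Implementation of Algorithm 1

**Proof of Theorem 3.** We store $A_t^{-1}$, $S_t^{-1}$ and $b_t$. The operator $A_t$ has dimension $dK^2$ and its update has rank at most $K^2$, so the Woodbury formula updates its inverse in $O(d^2K^6)$ operations. This dominates the rest of Steps 1 and 3.

For Step 2 we use the preconditioning of Agarwal et al. (2022). Let $\kappa=1/\gamma$ and $Z^\circ=\operatorname{Herm}(\Phi_tA_{t-1}^{-1}b_{t-1})+M_t/4$. On the real space of Hermitian matrices, the map $\mathcal GV=\operatorname{Herm}(G_tV)$ is self-adjoint and positive semidefinite, with norm at most $R^2/\lambda=\kappa$. Define
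$$\psi(\zeta)=\|\zeta\|_F^2+F(Z^\circ+\mathcal G^{1/2}\zeta).$$
By (A.1), its Hessian lies between $2\,\mathrm{Id}$ and $(2+\kappa)\mathrm{Id}$. For $Z=Z^\circ+\mathcal G^{1/2}\zeta$ we have
$$\Delta_t(Z)=-\tfrac12\mathcal G^{1/2}\nabla\psi(\zeta).$$
Gradient descent from $\zeta=0$ with step size $1/(2+\kappa)$ is therefore the iteration
$$Z\leftarrow Z+\frac2{2+\kappa}\Delta_t(Z),$$
started at $Z^\circ$.

Each step multiplies $\|\nabla\psi\|_F$ by at most $\kappa/(2+\kappa)$, and $\|\nabla\psi(0)\|_F\le\sqrt\kappa$. After $k$ steps, $\|\Delta_t(Z)\|_F\le\frac\kappa2e^{-2k/(2+\kappa)}$. This is at most $1/(2T)$ for $k=\lceil(1+\kappa/2)\log(\kappa T)\rceil$. Each step needs one eigendecomposition and one application of $G_t$, which together take $O(K^4)$ operations. ∎
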